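# The weak sequential closure of decomposable sets in Lebesgue–Bochner spaces with arbitrary separable range

Claude

*Autonomous unpublished manuscript*

We determine the weak sequential closure of nonempty, closed, decomposable sets in $L^p(\mathfrak m;X)$ for every separable Banach space $X$, every $p\in[1,\infty)$, and every complete, σ-finite measure $\mathfrak m$. If $\mathfrak m$ is nonatomic, a function belongs to this closure exactly if, for some countable ordinal $\alpha$, a pointwise defined cost of order $\alpha$ is integrable. For $X=L^1(0,1)$ and $X=\ell^1$, the ordinal disappears and the cost is explicit. For $X=\mathcal C([0,1])$, no fixed ordinal suffices. For this range and Lebesgue measure on $[0,1]$, the formula without ordinals holds for all such sets if and only if every $\boldsymbol\Delta^1_2$ set of reals is Lebesgue measurable, which is independent of ZFC.

**Keywords:** Bochner spaces, decomposable set, measurable selection, weak sequential closure

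**MSC:** 49J53, 46E40, 28B20, 03E15

## 1 Introduction

Constraints which act pointwise on a control lead to feasible sets of the form

$$\mathbb C:=\{v\in L^p(\mathfrak m;X)\mid v(\omega)\in C(\omega)\text{ f.a.a. }\omega\in\Omega\}.\tag{1}$$

Here, $(\Omega,\Sigma,\mathfrak m)$ is a complete, σ-finite measure space, $X$ is a separable Banach space, and $C\colon\Omega\rightrightarrows X$ is measurable with nonempty, closed, possibly nonconvex values. In evolution problems, $\omega$ is time and $X$ is itself a function space. Both existence proofs and the limiting constructions of variational analysis raise the question of which functions are weak limits of sequences from $\mathbb C$.

For $X=\mathbb R^q$, $p\in(1,\infty)$, and a separable, nonatomic measure, the answer is [Mehlitz and Wachsmuth, 2017, Theorem 3.8]. The weak limits are those $v$ for which $\omega\mapsto\gamma_{C(\omega)}(v(\omega))$ is integrable, where

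$$\gamma_C(x)=\inf\Big\{\sum_{i=1}^{q+1}\lambda_i|z_i|^p\;\Big|\;\lambda\in\Delta_{q+1},\ z\in C^{q+1},\ \sum_{i=1}^{q+1}\lambda_iz_i=x\Big\}\tag{2}$$

and $\Delta_{q+1}$ is the standard simplex. For general separable $X$, pointwise formulas are known for other objects, such as the Clarke tangent cone, see Evgeniev and Minkov [2026]. We are not aware of one for the weak sequential closure in this generality.

The usual tools do not provide it. Convexification gives a wrong answer in $\ell^1$, see Example 3.12. Weakly convergent sequences in $L^1(\mathfrak m;X)$ need not be tight with respect to weakly compact sets, see Batt and Hiermeyer [1983] and Rodríguez [2016], so compactness of Young measures is unavailable. The pointwise criteria of Talagrand [1984], Ülger [1991], and Diestel et al. [1993] hold in all Banach spaces, but they pass to convex combinations, which leave $C(\omega)$.

We replace the convex combination in (2) by a sequence of finite tuples in $C$ whose independent samples obey a law of large numbers. Restricting the speed of this law by a countable ordinal $\alpha$ gives a function $\gamma_C^\alpha$, and no restriction gives $\gamma_C$. Our main result, Theorem 3.9, states that

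$$\operatorname{cl}_w^{\rm seq}\mathbb C=\bigcup_{\alpha<\omega_1}\Big\{v\in L^p(\mathfrak m;X)\;\Big|\;\int_\Omega\gamma^\alpha_{C(\omega)}(v(\omega))\,\mathrm d\omega<+\infty\Big\}$$

whenever $\mathbb C\ne\varnothing$, $X$ is separable, $p\in[1,\infty)$, and $\mathfrak m$ is nonatomic. It also identifies the least of these integrals with the infimum of $\liminf_n\|v_n\|_p^p$ over all approximating sequences. In $\mathbb R^q$, we recover (2), now including $p=1$ and nonseparable measures. The ordinal cannot be removed in ZFC: by Theorem 5.3, the formula with $\gamma_C$ in place of $\gamma_C^\alpha$ is equivalent to a measurability hypothesis on projective sets.

The two main steps are Proposition 3.7, which localizes a weakly convergent sequence without changing its values, and Proposition 3.8, which removes randomization while preserving weak convergence. The first is modeled on Talagrand's theorem. The second uses Lyapunov's theorem as in Dvoretzky et al. [1951]. Both rest on a version of Mazur's lemma which is akin to the lemma of Pták [1963] and the repeated averages of Argyros et al. [1998]. The occurrence of $\boldsymbol\Sigma^1_2$ sets in questions of sequential convergence goes back to Becker [1987], see also Kaufman [2000]. An independence result for measurable selections of equilibria is due to Levy [2025].

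Section 2 collects notation and known results. Section 3 treats nonatomic measures and evaluates the formula in several spaces. Atoms are added in Section 4, and the role of the ordinal is settled in Section 5.

## 2 Notation

### Basic notation

Throughout, $X$ is a real separable Banach space with norm $|\cdot|$, and $p\in[1,\infty)$. We write $\|\cdot\|_p$ for Bochner norms and $\operatorname{cl}_w^{\rm seq}A$ for the set of weak limits of sequences from $A$. We frequently use *Mazur's criterion*: in a Banach space, $z_n\rightharpoonup z$ holds if and only if $z\in\overline{\operatorname{conv}}\{z_n\mid n\in M\}$ for every infinite $M\subset\mathbb N=\{1,2,\dots\}$.

### Trees and projective sets

Subsets of $\mathbb N$ are identified with their increasing enumerations, and $\mathcal S$ is the family of finite ones. For $s\in\mathcal S$ and $n>\max s$, we set $s^\frown n:=s\cup\{n\}$. A *tree* is a subset of $\mathcal S$ which is closed under initial segments. It is *well-founded* if it has no infinite branch, and then it has a countable ordinal rank.

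A subset of a Polish space is $\boldsymbol\Sigma^1_2$ if it is the projection of a coanalytic set, and $\boldsymbol\Delta^1_2$ if its complement is $\boldsymbol\Sigma^1_2$ as well. The following facts are in [Kechris, 1995, Sections 21, 31–36].

- **(D1)** Analytic and coanalytic sets are universally measurable.
- **(D2)** The well-founded trees form a coanalytic subset of $2^{\mathcal S}$, and those of rank at most $\alpha<\omega_1$ form a Borel set. On every analytic set of well-founded trees, the rank has a countable bound.
- **(D3)** (Kondô) Every coanalytic subset of a product of two Polish spaces contains a coanalytic graph of a function with the same first projection.

### Measurability, Bochner spaces, and decomposable sets

All measure spaces are complete and σ-finite. A set $\mathbb C\subset L^p(\mathfrak m;X)$ is *decomposable* if $\chi_Av_1+\chi_{\Omega\setminus A}v_2\in\mathbb C$ for all $A\in\Sigma$ and $v_1,v_2\in\mathbb C$. Nonempty, closed, decomposable sets have the form (1), see [Hiai and Umegaki, 1977, Theorem 3.1]. The associated map has a Castaing representation $C(\omega)=\operatorname{cl}\{u_n(\omega)\mid n\in\mathbb N\}$ with measurable $u_n$.

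If $Q$ is Polish and $H\in\Sigma\otimes\mathcal B(Q)$, then the projection of $H$ to $\Omega$ is measurable and $H$ has a measurable selection on it, see [Castaing and Valadier, 1977, Theorems III.22 and III.23].

For a probability measure $\mathfrak m$, we use the following results. Uniform integrability includes boundedness.

- **(B1)** The functionals on $L^p(\mathfrak m;X)$ are the maps $v\mapsto\int\langle\eta,v\rangle$, where $\eta\colon\Omega\to X^\star$ is weak-$\star$ measurable and its norm lies in $L^{p'}(\mathfrak m)$, $1/p+1/p'=1$, see [Cembranos and Mendoza, 1997, Theorem 1.5.4]. By truncation of $\eta$, a bounded sequence in $L^p$ converges weakly to $v\in L^p$ if and only if it does so in $L^1$.
- **(B2)** Weakly convergent sequences in $L^1(\mathfrak m;X)$ are uniformly integrable, see [Diestel and Uhl, 1977, p. 104]. In $L^1(\mathfrak m)$, uniform integrability is equivalent to relative weak compactness.
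- **(B3)** Every bounded sequence in $L^1(\mathfrak m)$ has a subsequence $\{f_n\}$ for which there are $h\in L^1(\mathfrak m)$ and increasing sets $E_k$ with $\mathfrak m(E_k)\to1$ and $\chi_{E_k}f_n\rightharpoonup\chi_{E_k}h$ for each $k$, see Brooks and Chacon [1980].
- **(B4)** (Lyapunov) If $\mathfrak m$ is nonatomic, $m\in\mathbb N$, and $F\subset L^1(\mathfrak m)$ is finite, then some measurable partition $A_1,\dots,A_m$ of $\Omega$ satisfies $\int_{A_i}f=\frac1m\int_\Omega f$ for all $i$ and all $f\in F$.

## 3 Weak sequential closure in nonatomic measure spaces

We introduce the integrands in Section 3.1, prove the characterization in Section 3.2, and evaluate it in Section 3.3.

### 3.1 Auxiliary functions

An *array* is a sequence $y$ of finite rows $y_k=(y_{k,1},\dots,y_{k,m_k})$ of elements of $X$, with repetitions allowed. The arrays form the Polish space $\mathcal A:=(\bigsqcup_{m\in\mathbb N}X^m)^{\mathbb N}$. We say that $y$ is *in* $C\subset X$ if all its entries are, and we put

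$$\bar y_k:=\frac1{m_k}\sum_{i=1}^{m_k}y_{k,i},\qquad c_k(y):=\frac1{m_k}\sum_{i=1}^{m_k}|y_{k,i}|^p,\qquad c(y):=\sup_kc_k(y).$$

Let $\mathfrak l$ be the product of Lebesgue measures on $T:=(0,1]^{\mathbb N}$. The *samples* $Y_k(t):=y_{k,\lceil m_kt_k\rceil}$ pick one entry from each row, uniformly and independently. For $x\in X$ and a nonempty $s=(k_1,\dots,k_j)\in\mathcal S$, let

$$d_s(y,x):=\min_{\lambda\in\Delta_j}\frac1{m_{k_1}\cdots m_{k_j}}\sum_{i_1,\dots,i_j}\Big|\sum_{l=1}^j\lambda_l\,y_{k_l,i_l}-x\Big|.$$

This is the distance of $x$ to $\operatorname{conv}\{Y_k\mid k\in s\}$ in $L^1(\mathfrak l;X)$. Hence, $\mathcal T_r(y,x):=\{\varnothing\}\cup\{s\mid d_s(y,x)\ge1/r\}$ is a tree for each $r\in\mathbb N$.

**Definition 3.1.** The array $y$ *averages to* $x$ if $d_{(k_1,\dots,k_j)}(y,x)\to0$ as $j\to\infty$ for all $k_1<k_2<\cdots$, that is, if all trees $\mathcal T_r(y,x)$ are well-founded. Let $W$ be the set of such pairs $(y,x)$. For $\alpha<\omega_1$, let $W_\alpha\subset W$ consist of the pairs for which all these trees have rank at most $\alpha$. For closed $C\subset X$, we define

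$$\gamma^\alpha_C(x):=\inf\{c(y)\mid y\text{ in }C,\ (y,x)\in W_\alpha\},\qquad\gamma_C(x):=\inf\{c(y)\mid y\text{ in }C,\ (y,x)\in W\},$$

where $\inf\varnothing=+\infty$.

By Mazur's criterion, $y$ averages to $x$ if and only if $Y_k\rightharpoonup x$ in $L^1(\mathfrak l;X)$. The functions $\gamma_C^\alpha$ decrease to $\gamma_C$ as $\alpha$ increases.

**Lemma 3.2.** *The set $W$ is coanalytic, each $W_\alpha$ is Borel, and every Borel subset of $W$ is contained in some $W_\alpha$.*

*Proof.* Each $d_s$ is continuous on $\mathcal A\times X$. Thus, the maps $\mathcal T_r$ are Borel, and (D2) applies. □

Given $C\colon\Omega\rightrightarrows X$ and $v\in L^p(\mathfrak m;X)$, we call a measurable map $y\colon\Omega\to\mathcal A$ an *admissible field* if, for almost all $\omega$, the array $y(\omega)$ is in $C(\omega)$ and averages to $v(\omega)$.

**Lemma 3.3.** *Let $C\colon\Omega\rightrightarrows X$ be measurable with nonempty, closed values, and let $v\in L^p(\mathfrak m;X)$. Then the integrands in*

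$$\Gamma_C(v):=\min_{\alpha<\omega_1}\int_\Omega\gamma^\alpha_{C(\omega)}(v(\omega))\,\mathrm d\omega$$

*are measurable, the minimum exists in $[0,+\infty]$, and*

$$\Gamma_C(v)=\inf\Big\{\int_\Omega c(y(\omega))\,\mathrm d\omega\;\Big|\;y\text{ is an admissible field}\Big\}.\tag{3}$$

*Proof.* The maps $(\omega,y)\mapsto\max_i\operatorname{dist}(y_{k,i},C(\omega))$ are Carathéodory functions. By Lemma 3.2,

$$H_\alpha:=\{(\omega,y)\mid y\text{ in }C(\omega),\ (y,v(\omega))\in W_\alpha\}$$

belongs to $\Sigma\otimes\mathcal B(\mathcal A)$. Since $c$ is Borel, the strict sublevel sets of the integrand are measurable by the projection theorem. The minimum exists because countably many countable ordinals have a countable upper bound.

"$\ge$": Suppose that the integral of order $\alpha$ is finite, and let $e>0$ be integrable. A measurable selection of

$$\{(\omega,y)\in H_\alpha\mid c(y)<\gamma^\alpha_{C(\omega)}(v(\omega))+e(\omega)\}$$

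is an admissible field, and $\int e$ can be made arbitrarily small.

"$\le$": Let $y$ be admissible, and let $\mu$ be the law of $(y,v)$ under a probability equivalent to $\mathfrak m$. Every Borel set disjoint from $W$ is $\mu$-null. By (D1), $W$ contains a Borel set of full measure, and this set lies in some $W_\alpha$. Hence, $\gamma^\alpha_{C(\omega)}(v(\omega))\le c(y(\omega))$ almost everywhere. □

### 3.2 Characterization of the weak sequential closure

The main theorem is proved in the following setting.

**Assumption 3.4.** *The measure space $(\Omega,\Sigma,\mathfrak m)$ is complete, σ-finite, and nonatomic, $X$ is a separable Banach space, and $p\in[1,\infty)$. The set $\mathbb C\subset L^p(\mathfrak m;X)$ is nonempty, closed, and decomposable, with associated map $C$.*

We first show that each weight in Mazur's lemma can be fixed before the corresponding index is known. A *rule* is a map $a\colon\mathcal S\to[0,1]$ such that, for every infinite set $N=(n_1,n_2,\dots)$, the weights $a_i(N):=a(n_1,\dots,n_{i-1})$ vanish eventually and sum to one.

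**Lemma 3.5.** *Let $z_n\rightharpoonup0$ in a Banach space $Z$, and let $\varepsilon>0$. Then some rule satisfies $\|\sum_ia_i(N)z_{n_i}\|\le\varepsilon$ for all infinite $N\subset\mathbb N$.*

*Proof.* Let $B$ be the closed unit ball of $Z^\star$, and set $K_n:=\{z^\star\in B\mid|\langle z^\star,z_n\rangle|\ge\varepsilon/2\}$. Call $K\subset B$ *good* if, for every $\delta>0$, some rule satisfies

$$\sum_ia_i(N)\,\chi_{K_{n_i}}(z^\star)\le\delta\qquad\text{for all }z^\star\in K\text{ and all infinite }N.\tag{4}$$

The empty set is good. It suffices to show that $B$ is good, since (4) then bounds the norm in question by $\varepsilon/2+\delta\sup_n\|z_n\|$.

Fix $K\subset B$ and an integer $l_0\ge0$. We claim that $K$ is good if $K^l:=K\cap\bigcup_{l_0<n\le l}K_n$ is good for every $l\ge l_0$.

Given $\delta>0$, choose an integer $r\ge2/\delta$ and, for each $l\ge l_0$, a rule $a^l$ which satisfies (4) for $K^l$ and $\delta/2$. We read $N$ from left to right. The first $l_0$ entries receive weight zero, so all remaining entries exceed $l_0$. Then we perform $r$ rounds. In round $j$, we apply $a^{l_{j-1}}$ to the entries not yet read and divide its weights by $r$. The round ends as soon as these weights sum to $1/r$, and $l_j$ denotes the last entry read. After round $r$, all weights are zero. This defines a rule.

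Let $z^\star\in K$, and let $j$ be the first round containing an entry $n$ with $z^\star\in K_n$. If there is none, the sum in (4) vanishes. Otherwise, round $j$ contributes at most $1/r$. Since $z^\star\in K^l$ for all $l\ge l_j$, each later round contributes at most $\delta/(2r)$. The total is at most $\delta$, which proves the claim.

If $B$ were not good, repeated use of the claim would give integers $0=l_0<l_1<\cdots$ such that none of the sets $\bigcap_{i\le j}\bigcup_{l_{i-1}<n\le l_i}K_n$ is good. These sets are then nonempty, decreasing, and weak-$\star$ compact. A common point belongs to infinitely many $K_n$, contradicting $z_n\rightharpoonup0$. □

A tuple $(n_1,\dots,n_j)\in\mathcal S$ is *complete* for a rule $a$ if $\sum_{i\le j}a(n_1,\dots,n_{i-1})=1$. The incomplete tuples form a well-founded tree. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The next lemma encodes weak convergence by countably many scalar functions.

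**Lemma 3.6.** *Let $\mathfrak p$ be a probability, $w_n\rightharpoonup0$ in $L^1(\mathfrak p;X)$, and $\varepsilon>0$. There are a rule $a$ and nonnegative functions $g_s\in L^1(\mathfrak p)$, $s\in\mathcal S$, such that*

1. *$\int g_s\,\mathrm d\mathfrak p\le\varepsilon$ for all $s$,*
2. *$g_{s^\frown n}\rightharpoonup g_s$ in $L^1(\mathfrak p)$ as $n\to\mathcal U$, for all $s$,*
3. *$g_s=|\sum_{i\le j}a(n_1,\dots,n_{i-1})\,w_{n_i}|$ whenever $s=(n_1,\dots,n_j)$ is complete.*

*Proof.* Take $a$ from Lemma 3.5. By (B2), the weak closure $G$ of $\{|w|\mid w\in\operatorname{conv}\{w_n\},\ \|w\|_1\le\varepsilon\}$ is weakly compact in $L^1(\mathfrak p)$. Its elements are nonnegative and have integral at most $\varepsilon$.

For complete $s$, define $g_s\in G$ by the third property. Then $a(s)=0$, so $g_{s^\frown n}=g_s$. On the well-founded tree of incomplete tuples, define $g_s\in G$ recursively as the weak limit of $g_{s^\frown n}$ along $\mathcal U$. □

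Now we pass from a weakly convergent sequence to arrays formed by its values.

**Proposition 3.7.** *Let $\mathfrak m$ be a probability and $v_n\rightharpoonup v$ in $L^p(\mathfrak m;X)$. There are indices $n_{k,i}$, $k\in\mathbb N$, $1\le i\le m_k$, and $h\in L^1(\mathfrak m)$ with $\int h\le\liminf_n\|v_n\|_p^p$ such that, for almost all $\omega$, the array $y(\omega):=(v_{n_{k,i}}(\omega))_{k,i}$ averages to $v(\omega)$ and $c_k(y(\omega))\to h(\omega)$.*

*Proof.* We pass to a subsequence along which $\|v_n\|_p^p$ tends to its lower limit and (B3) holds for $|v_n|^p$, with limit $h$ and sets $E_k$. Then $\int h$ obeys the stated bound. For $r\in\mathbb N$, let $a^r$ and $g^r_s$ be given by Lemma 3.6 for $w_n:=v_n-v$ and $\varepsilon=2^{-r}$. We fix representatives for which the third property holds everywhere.

Set $l_0:=0$. Recursively, we choose indices $n_{k,1},\dots,n_{k,m_k}>l_{k-1}$, with maximum $l_k$, such that

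$$f_k:=\sum_{r\le k}\ \sum_{s\subset\{1,\dots,l_{k-1}\}}\Big|\frac1{m_k}\sum_ig^r_{s^\frown n_{k,i}}-g^r_s\Big|+\chi_{E_k}\Big|\frac1{m_k}\sum_i|v_{n_{k,i}}|^p-h\Big|$$

satisfies $\int f_k\le2^{-k}$. This is possible because the finitely many sequences involved converge weakly along the same ultrafilter. Their joint limit in a finite power of $L^1(\mathfrak m)$ is therefore a norm limit of rational convex combinations, and these are arithmetic means with repetitions.

Almost every $\omega$ satisfies $\sum_kf_k(\omega)<\infty$, $\sum_rg^r_\varnothing(\omega)<\infty$, and $\omega\in\bigcup_kE_k$. Fix such a point. Then $c_k(y(\omega))\to h(\omega)$. Put

$$N_k(t):=n_{k,\lceil m_kt_k\rceil},\qquad Z_k(t):=w_{N_k(t)}(\omega).$$

The sequence $\{Z_k\}$ is bounded in $L^1(\mathfrak l;X)$, and we have to show that it is weakly null.

Otherwise, there are a functional $\Lambda$ of norm one and a free ultrafilter $\mathcal V$ with $3\delta:=\lim_{\mathcal V}\Lambda(Z_k)>0$. The map $\beta(b):=\lim_{\mathcal V}\Lambda(bZ_k)$ is linear on $L^\infty(\mathfrak l)$, and $\beta(1)=3\delta$. Fix $r$ with $g^r_\varnothing(\omega)<\delta$. We choose $k_1<k_2<\cdots$ with $k_1\ge r$, $\sum_{k\ge k_1}f_k(\omega)<\delta$, and

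$$|\Lambda(b_jZ_{k_j})-\beta(b_j)|\le2^{-j}\delta,$$

where $S_j(t):=(N_{k_1}(t),\dots,N_{k_j}(t))$ and $b_j(t):=a^r(S_{j-1}(t))$. This can be done since $b_j$ is known before $k_j$ is chosen.

The incomplete values of the maps $S_j$ form a finitely branching, well-founded tree. By König's lemma, there is $J$ such that $S_J(t)$ is complete for all $t$. Thus $\sum_{j\le J}b_j=1$, and

$$2\delta\le\Lambda\Big(\sum_{j\le J}b_jZ_{k_j}\Big)\le\int_T\Big|\sum_{j\le J}b_jZ_{k_j}\Big|\,\mathrm dt=\int_Tg^r_{S_J(t)}(\omega)\,\mathrm dt.\tag{5}$$

On the other hand, $N_{k_j}$ is independent of $S_{j-1}$, and $S_{j-1}(t)\subset\{1,\dots,l_{k_j-1}\}$. Integrating first with respect to $t_{k_j}$ gives

$$\int_Tg^r_{S_j(t)}(\omega)\,\mathrm dt\le\int_Tg^r_{S_{j-1}(t)}(\omega)\,\mathrm dt+f_{k_j}(\omega).$$

Hence, the right-hand side of (5) is at most $g^r_\varnothing(\omega)+\sum_jf_{k_j}(\omega)<2\delta$, a contradiction. □

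For the converse direction, the random choice of an entry has to be replaced by a measurable function of $\omega$. Here, the absence of atoms enters.

**Proposition 3.8.** *Let $\mathfrak m$ be a nonatomic probability, and let $v$ and $u_{k,i}$, $k\in\mathbb N$, $1\le i\le m_k$, belong to $L^p(\mathfrak m;X)$. Suppose that $U_k(\omega,t):=u_{k,\lceil m_kt_k\rceil}(\omega)$ converges weakly to $(\omega,t)\mapsto v(\omega)$ in $L^1(\mathfrak m\otimes\mathfrak l;X)$. Then there are $k_1<k_2<\cdots$ and measurable maps $\iota_j\colon\Omega\to\{1,\dots,m_{k_j}\}$ such that $v_j(\omega):=u_{k_j,\iota_j(\omega)}(\omega)$ satisfies $v_j\rightharpoonup v$ in $L^1(\mathfrak m;X)$ and $\|v_j\|_p=\|U_{k_j}\|_p$.*

*Proof.* Write $I_k(t):=\lceil m_kt_k\rceil$. In step $j$, we choose a rule $a^j$ and functions $g^j_s$ from Lemma 3.6 for the sequence $\{U_k-v\}$, then $k_j$, and then $\iota_j$. With the bounded densities

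$$\rho_0:=1,\qquad\rho_j(\omega,t):=\prod_{l\le j}m_{k_l}\,\chi_{\{I_{k_l}(t)=\iota_l(\omega)\}},$$

we maintain the inequalities

$$\int_{\Omega\times T}\rho_j\,g^r_s<\frac1r\qquad\text{for all }r\le j\text{ and }s\subset\{k_r,\dots,k_j\}.\tag{6}$$

Suppose that $j-1$ steps are done. Apply Lemma 3.6 with $\varepsilon<1/(j\|\rho_{j-1}\|_\infty)$, so that $\int\rho_{j-1}g^j_\varnothing<1/j$. We now have the finitely many strict inequalities $\int\rho_{j-1}g^r_s<1/r$ for $r\le j$ and $s\subset\{k_r,\dots,k_{j-1}\}$. By the second property in Lemma 3.6, there is $k_j>k_{j-1}$ such that all of them also hold with $s^\frown k_j$ in place of $s$. Thus, (6) holds with $\rho_{j-1}$ in place of $\rho_j$.

Put $m:=m_{k_j}$. For each function $g=g^r_s$ in (6) and each $i\le m$, set

$$f_{g,i}(\omega):=m\int_T\rho_{j-1}(\omega,t)\,\chi_{\{I_{k_j}(t)=i\}}\,g(\omega,t)\,\mathrm dt.$$

Apply (B4) to all $f_{g,i}$ and all $|u_{k_j,i}|^p$, and let $\iota_j:=i$ on $A_i$. Then $\|v_j\|_p=\|U_{k_j}\|_p$, and

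$$\int\rho_j\,g=\sum_i\int_{A_i}f_{g,i}=\frac1m\sum_i\int_\Omega f_{g,i}=\int\rho_{j-1}\,g.$$

This establishes (6).

Finally, let $M\subset\mathbb N$ be infinite and $r\in\mathbb N$. The set $\{k_j\mid j\in M,\ j\ge r\}$ has an initial segment $s$ which is complete for $a^r$. Let $k_J$ be its last entry. Then $g^r_s=|\sum_j\lambda_jU_{k_j}-v|$ with convex weights $\lambda_j$ supported in $M\cap[r,J]$. Where $\rho_J\ne0$, we have $U_{k_j}(\omega,t)=v_j(\omega)$ for all $j\le J$. Moreover, $\int_T\rho_J(\omega,t)\,\mathrm dt=1$ for all $\omega$. Consequently,

$$\Big\|\sum_j\lambda_jv_j-v\Big\|_1=\int\rho_J\,g^r_s<\frac1r,$$

and Mazur's criterion gives $v_j\rightharpoonup v$. □

Combining the two propositions yields the main result.

**Theorem 3.9.** *Let Assumption 3.4 hold. Then every $v\in L^p(\mathfrak m;X)$ satisfies*

$$\inf\Big\{\liminf_{n\to\infty}\|v_n\|_p^p\;\Big|\;\{v_n\}\subset\mathbb C,\ v_n\rightharpoonup v\Big\}=\Gamma_C(v).\tag{7}$$

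*In particular,*

$$\operatorname{cl}_w^{\rm seq}\mathbb C=\{v\in L^p(\mathfrak m;X)\mid\Gamma_C(v)<+\infty\}.$$

*Proof.* We may assume $\mathfrak m\neq0$ and choose $\varrho>0$ with $\int\varrho\,\mathrm d\mathfrak m=1$. Multiplication by $\varrho^{-1/p}$ is an isometry onto $L^p(\varrho\mathfrak m;X)$. Applied to $C$, $v$, and the admissible fields, it leaves both sides of (7) unchanged, see (3). Hence, we can assume $\mathfrak m(\Omega)=1$.

"$\ge$": Let $\{v_n\}\subset\mathbb C$ converge weakly to $v$, and take $y$ and $h$ from Proposition 3.7. Given $\varepsilon>0$, delete from $y(\omega)$ the least number of initial rows such that all remaining rows satisfy $c_k\le h(\omega)+\varepsilon$. This number is measurable and almost everywhere finite, and the resulting field is admissible. By (3),

$$\Gamma_C(v)\le\int_\Omega h\,\mathrm d\omega+\varepsilon\le\liminf_n\|v_n\|_p^p+\varepsilon.$$

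"$\le$": Let $y$ be an admissible field with $L:=\int c(y(\omega))\,\mathrm d\omega<+\infty$, and let $Y_k(\omega,\cdot)$ be the samples of $y(\omega)$. These functions are jointly measurable, and $\|Y_k\|_p^p\le L$. For every bounded, weak-$\star$ measurable $\eta\colon\Omega\times T\to X^\star$, we have

$$\int_T\langle\eta(\omega,t),Y_k(\omega,t)-v(\omega)\rangle\,\mathrm dt\to0\qquad\text{f.a.a. }\omega,$$

with a multiple of $c(y(\omega))^{1/p}+|v(\omega)|$ as an integrable majorant. By (B1), $Y_k\rightharpoonup v$ in $L^1(\mathfrak m\otimes\mathfrak l;X)$.

Fix $u_0\in\mathbb C$. For $q_k\in\mathbb N$, let $U_k(\omega,t):=Y_k(\omega,t)$ if the $k$-th row of $y(\omega)$ has length at most $q_k$, and $U_k(\omega,t):=u_0(\omega)$ otherwise. By dominated convergence, we can choose $q_k$ such that $\|U_k-Y_k\|_p\le1/k$. All retained lengths divide $q_k!$, so

$$U_k(\omega,t)=u_{k,\lceil q_k!\,t_k\rceil}(\omega)\qquad\text{with }u_{k,i}\in\mathbb C.$$

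Proposition 3.8 and decomposability provide $v_j\in\mathbb C$ with $\limsup_j\|v_j\|_p^p\le L$ and $v_j\rightharpoonup v$ in $L^1(\mathfrak m;X)$. By (B1), the convergence is weak in $L^p(\mathfrak m;X)$. Together with (3), this proves (7).

The last assertion follows because weakly convergent sequences are bounded. □

### 3.3 Explicit formulas

When weak precompactness in $L^1(\mathfrak l;X)$ has a simple description, so does $\gamma_C$, and the ordinal disappears.

**Proposition 3.10.** *Suppose that one of the following holds:*

- *(i) $X=L^1(\nu)$ is separable, $\nu$ is finite, and $K:=\{z\in X\mid-1\le z\le1\}$,*
- *(ii) $X$ contains no isomorphic copy of $\ell^1$, and $K$ is its closed unit ball.*

*Then, for closed $C\subset X$, the value $\gamma_C(x)$ is the infimum of $c(y)$ over all arrays $y$ in $C$ with*

$$|\bar y_k-x|\to0\qquad\text{and}\qquad\lim_{\tau\to\infty}\sup_k\frac1{m_k}\sum_i\operatorname{dist}(y_{k,i},\tau K)=0.\tag{8}$$

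*Moreover, $\gamma_C=\gamma_C^\alpha$ for some $\alpha<\omega_1$ which is independent of $C$. Hence, $\Gamma_C(v)=\int_\Omega\gamma_{C(\omega)}(v(\omega))\,\mathrm d\omega$ in Theorem 3.9.*

*Proof.* The second condition in (8) means that the samples are uniformly integrable, as elements of $L^1(\mathfrak l\otimes\nu)$ in case (i) and of $L^1(\mathfrak l;X)$ in case (ii). By (B2), it is necessary for their weak convergence. It also implies that every subsequence of $\{Y_k\}$ has a weakly Cauchy subsequence. This is (B2) in case (i), and the theorem of Bourgain, Maurey, and Pisier in case (ii), see Bourgain [1979] and Pisier [1978].

Let (8) hold, and let $\{Y_{k_j}\}$ be weakly Cauchy. Then $Y_{k_{2j}}-Y_{k_{2j+1}}\rightharpoonup0$. Integration over all variables $t_{k_{2j+1}}$ is a bounded linear operator, so $Y_{k_{2j}}-\bar y_{k_{2j+1}}\rightharpoonup0$. Thus, every subsequence of $\{Y_k\}$ has a subsequence with weak limit $x$, and $(y,x)\in W$. The pairs satisfying (8) form a Borel set, which lies in some $W_\alpha$ by Lemma 3.2.

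Conversely, let $y$ be in $C$ and $(y,x)\in W$. Then the second condition in (8) holds, and $\bar y_k\rightharpoonup x$. A rational convex combination of empirical distributions of rows is again the empirical distribution of a tuple. Hence, Mazur's lemma gives an array $y'$ in $C$ which satisfies (8) and $c(y')\le c(y)$. □

**Corollary 3.11.** *Let $X=\ell^1$ or $X=\mathbb R^q$, and let $C\subset X$ be closed. Then $\gamma_C(x)$ is the infimum of $\int|z|^p\,\mathrm d\mu$ over all Borel probabilities $\mu$ on $C$ with finite $p$-th moment and barycenter $x$. For $X=\mathbb R^q$, formula (2) holds for every $p\in[1,\infty)$.*

*Proof.* We identify $\ell^1$ with $L^1(\nu)$, where $\nu(\{n\})=2^{-n}$. In both spaces, the set $K$ from Proposition 3.10 is compact and $\bigcup_\tau\tau K$ is dense.

Let $y$ in $C$ satisfy (8) and $c(y)<\infty$, and let $\mu_k$ be the empirical distribution of $y_k$. Given $\varepsilon>0$, choose $\tau_j$ such that $\mu_k(\operatorname{dist}(\cdot,\tau_jK)>1/j)\le2^{-j}\varepsilon$ for all $k$. The set $\bigcap_j\{\operatorname{dist}(\cdot,\tau_jK)\le1/j\}$ is compact, so $\{\mu_k\}$ is tight. A narrow cluster point is carried by $C$ and has $p$-th moment at most $c(y)$. By uniform integrability, its barycenter is $x$.

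Conversely, let $\mu$ be given. The strong law of large numbers provides $z_1,z_2,\ldots\in C$ such that the arithmetic means of $z_i$, of $|z_i|^p$, and of $\operatorname{dist}(z_i,\tau K)$, $\tau\in\mathbb N$, converge to the corresponding $\mu$-integrals. Since $\int\operatorname{dist}(z,\tau K)\,\mathrm d\mu\to0$, the array with rows $(z_1,\dots,z_k)$, $k\ge k_0$, satisfies (8). Its cost tends to $\int|z|^p\,\mathrm d\mu$ as $k_0\to\infty$.

In finite dimensions, the mean of an integrable random vector lies in every convex set containing its values, see Rubin and Wesler [1958]. Applying this to $(z,|z|^p)$, we can take $\mu$ finitely supported. Minimizing over its weights is a linear program with $q+1$ equality constraints. A basic optimal solution uses at most $q+1$ points, as in the proof of [Mehlitz and Wachsmuth, 2017, Lemma 3.3]. □

**Example 3.12.** Let $\mathfrak m$ be a nonatomic probability, and consider the constant set $C:=\{e_n-e_{n+1}\mid n\in\mathbb N\}\subset\ell^1$. The mean of its first $n$ elements is $(e_1-e_{n+1})/n\to0$. Thus, the closed convex envelope of the function equal to $|\cdot|^p$ on $C$ and $+\infty$ elsewhere has the value $2^p$ at $0$. However, $\sum_n\lambda_n(e_n-e_{n+1})=0$ forces $\lambda_1=\lambda_2=\dots=0$, so no probability on $C$ has barycenter $0$. Hence, $\gamma_C(0)=+\infty$ and $0\notin\operatorname{cl}_w^{\rm seq}\mathbb C$. ◊

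## 4 Weak sequential closure in measure spaces with atoms

A σ-finite measure space splits into a nonatomic part $\Omega_0$ and at most countably many atoms $A_j$. On $A_j$, a measurable function $v$ is almost everywhere equal to a constant $x_j$. By a Castaing representation, $C$ is almost everywhere equal to a fixed set $C_j$ there. We put

$$\gamma^{\rm at}_{C_j}(x):=\inf\{\sup\nolimits_n|z_n|^p\mid\{z_n\}\subset C_j,\ z_n\rightharpoonup x\}.$$

**Corollary 4.1.** *Let Assumption 3.4 hold, except that $\mathfrak m$ may have atoms. Then Theorem 3.9 remains valid with $\Gamma_C(v)$ replaced by*

$$\Gamma_{C|_{\Omega_0}}(v|_{\Omega_0})+\sum_j\mathfrak m(A_j)\,\gamma^{\rm at}_{C_j}(x_j).$$

*Proof.* Restriction preserves weak convergence, so "$\ge$" in (7) follows from Theorem 3.9 and Fatou's lemma for series.

Conversely, let the sum be finite and $\varepsilon>0$. Choose approximating sequences on $\Omega_0$ and on each $A_j$ whose $p$-th norm powers exceed the respective terms by at most $\varepsilon$ and $2^{-j}\varepsilon$, for all $n$. Gluing them gives $v_n\in\mathbb C$. The norms of $v_n$ on $\bigcup_{j>J}A_j$ tend to zero as $J\to\infty$, uniformly in $n$. Hence $v_n\rightharpoonup v$, and "$\le$" follows. □

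## 5 Necessity of the ordinal parameter

The literal analogue of the finite-dimensional theorem would be

$$\operatorname{cl}_w^{\rm seq}\mathbb C=\{v\in L^p(\mathfrak m;X)\mid\omega\mapsto\gamma_{C(\omega)}(v(\omega))\text{ has an integrable majorant}\}.\tag{9}$$

Under Assumption 3.4, the inclusion "$\subset$" follows from Theorem 3.9. In this section, we determine when the converse holds. All counterexamples come from one construction. Let $\pi$ be the first projection of $[0,1]^2$.

**Lemma 5.1.** *Let $H\subsetneq[0,1]^2$ be coanalytic and $X=\mathcal C([0,1])$. There is a Borel measurable map $D\colon[0,1]\rightrightarrows X$, whose values are nonempty, closed subsets of the unit sphere, with the following properties.*

- *(i) If $\zeta\in\pi(H)$, then $D(\zeta)$ contains a weakly null sequence. In particular, $\gamma_{D(\zeta)}(0)=1$.*
- *(ii) Let $\mathfrak m$ be a probability and $\xi\colon\Omega\to[0,1]$ be measurable. If some sequence of measurable selections of $D\circ\xi$ is weakly null in $L^1(\mathfrak m;X)$, then there is a σ-compact set $H'\subset H$ with $\xi(\omega)\in\pi(H')$ for almost all $\omega$.*

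*Proof.* Choose a continuous surjection $\phi\colon\mathbb N^{\mathbb N}\to[0,1]^2\setminus H$. For a nonempty $s=(n_1,\dots,n_j)\in\mathcal S$, put

$$P_s:=\phi(\{z\mid z_i\le n_i\text{ for }i\le j\}),\qquad G_s:=\{\theta\in[0,1]^2\mid\operatorname{dist}(\theta,P_s)<1/j\}.$$

For $n\in\mathbb N$ and $\theta\in[0,1]^2$, define a continuous function on the Cantor space of all $N\subset\mathbb N$ by

$$f_{n,\theta}(N):=\begin{cases}1&\text{if }n\in N\text{ and }\theta\in G_{N\cap\{1,\dots,n\}},\\0&\text{otherwise.}\end{cases}$$

By the Banach–Mazur theorem, we can regard $X_0:=\mathcal C(2^{\mathbb N})\times c_0$, with the maximum norm, as a closed subspace of $X$. Let

$$D(\zeta):=\{(f_{n,\theta},e_n)\mid n\in\mathbb N,\ \pi(\theta)=\zeta\}\subset X_0.$$

All values of $D$ lie in one countable, $1$-separated subset of the unit sphere. Each nonempty set $\{\theta\mid f_{n,\theta}=f\}$ is a finite intersection of open and closed sets, so its projection is σ-compact. Hence, $D$ is Borel measurable with closed values.

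*(i):* Take $\theta\in H$ with $\pi(\theta)=\zeta$. Suppose that $f_{n,\theta}(N)=1$ for some $N$ and infinitely many $n$. Then $N=(n_1,n_2,\dots)$ is infinite. For infinitely many $j$, there is $z^j\in\mathbb N^{\mathbb N}$ with $z^j_i\le n_i$ for $i\le j$ and $\operatorname{dist}(\phi(z^j),\theta)<1/j$. A subsequence converges to some $z$, and $\theta=\phi(z)\notin H$, a contradiction.

Thus, $f_{n,\theta}\to0$ pointwise and boundedly, which gives $(f_{n,\theta},e_n)\rightharpoonup0$. As an array with rows of length one, this sequence averages to $0$. Every array in $D(\zeta)$ has cost $1$.

*(ii):* By measurable selection, the given sequence can be written as $v_k=(f_{n_k,\theta_k},e_{n_k})$ with measurable $n_k$, $\theta_k$ and $\pi\circ\theta_k=\xi$. Testing with the coordinates of $c_0$ shows that $n_k\to\infty$ in measure. After passing to a subsequence, the laws of $\theta_k$ converge narrowly to a probability $\nu$, whose first marginal is the law of $\xi$. By (D1) and inner regularity, it suffices to prove $\nu(H)=1$.

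Assume $\nu([0,1]^2\setminus H)>2\delta>0$. By continuity from below, we can choose $b_1<b_2<\cdots$ recursively with $\nu(P_{(b_1,\dots,b_j)})>2\delta$ for all $j$. Since the sets $G_s$ are open, there are $k_1<k_2<\cdots$ with

$$\mathfrak m\big(\theta_{k_j}\in G_{(b_1,\dots,b_j)}\big)>2\delta,\qquad\mathfrak m\big(n_{k_j}\le\max\{b_j,n_{k_{j-1}}\}\big)<2^{-j}\delta,$$

where $n_{k_0}:=0$. On a set $E$ with $\mathfrak m(E)>1-\delta$, the sequence $N(\omega):=(n_{k_j}(\omega))_j$ is strictly increasing and dominates $(b_j)_j$. For $\omega\in E$, the relation $\theta_{k_j}(\omega)\in G_{(b_1,\dots,b_j)}$ therefore implies $f_{n_{k_j}(\omega),\theta_{k_j}(\omega)}(N(\omega))=1$. Consequently, the bounded functional

$$\Lambda(u_1,u_2):=\int_Eu_1(\omega)(N(\omega))\,\mathrm d\omega$$

on $L^1(\mathfrak m;X_0)$ satisfies $\Lambda(v_{k_j})>\delta$ for all $j$. This contradicts $v_k\rightharpoonup0$. □

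Below, we use that every $\boldsymbol\Sigma^1_2$ subset of $[0,1]$ is the projection of a coanalytic subset of $[0,1]\times I$, for any nondegenerate compact interval $I$. First, no fixed ordinal works in Theorem 3.9, even for constant constraints.

**Corollary 5.2.** *For every $\alpha<\omega_1$, some closed subset $C$ of the unit sphere of $\mathcal C([0,1])$ satisfies $\gamma_C(0)=1$ and $\gamma_C^\alpha(0)=+\infty$.*

*Proof.* Choose $H$ in Lemma 5.1 such that $\pi(H)$ is not analytic. The set $\{\zeta\mid\gamma^\alpha_{D(\zeta)}(0)<+\infty\}$ is the projection of a Borel set, hence analytic. It is contained in $\pi(H)$, by Lemma 5.1 (ii) applied to samples on $(T,\mathfrak l)$ and constant $\xi$. Take $C:=D(\zeta)$ for some $\zeta\in\pi(H)$ outside this set. □

**Theorem 5.3.** *Fix $p\in[1,\infty)$.*

- *(a) Formula (9) holds for all data satisfying Assumption 3.4 if and only if every $\boldsymbol\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.*
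- *(b) It holds for all such data with Lebesgue measure on $\Omega=[0,1]$ if and only if every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

*Both equivalences remain true if only $X=\mathcal C([0,1])$ is considered.*

*Proof.* "$\Leftarrow$": Let $h$ be real-valued and integrable with $h(\omega)>\gamma_{C(\omega)}(v(\omega))$ almost everywhere. With a Castaing representation $\{u_n\}$ of $C$, define

$$\xi:=(\{u_n\},v,h)\colon\Omega\to Q:=X^{\mathbb N}\times X\times\mathbb R.$$

The set

$$\{((\{z_n\},x,\tau),y)\in Q\times\mathcal A\mid y\text{ in }\operatorname{cl}\{z_n\mid n\in\mathbb N\},\ (y,x)\in W,\ c(y)\le\tau\}$$

is coanalytic. Let $\psi$ be a function provided by (D3) for this set. Its preimages of Borel sets are $\boldsymbol\Sigma^1_2$, and $\psi\circ\xi$ is defined on a set $\Omega'$ of full measure. It suffices to show that $\psi\circ\xi$ is measurable. Then it is an admissible field with cost at most $h$, and (3) and Theorem 3.9 give $v\in\operatorname{cl}_w^{\rm seq}\mathbb C$.

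In case (a), the isomorphism theorem for measures, see [Kechris, 1995, Theorem 17.41], shows that all $\boldsymbol\Sigma^1_2$ subsets of $Q$ are universally measurable. Their preimages under $\xi$ belong to $\Sigma$ by completeness. In case (b), shrink $\Omega'$ to a Borel set of full measure on which $\xi$ is Borel. Then the preimages of Borel sets under $\psi\circ\xi$ and their complements are $\boldsymbol\Sigma^1_2$, so they are measurable.

"$\Rightarrow$" in (a): Let $A=\pi(H)$ with coanalytic $H\subset[0,1]\times[0,\frac13]$. We may assume that $A$ has positive outer measure. Equip $\Omega:=A$ with the trace of the Lebesgue σ-algebra and the normalized outer measure. This is a complete, nonatomic probability space. For $C:=D|_A$, Lemma 5.1 (i) and (9) give $0\in\operatorname{cl}_w^{\rm seq}\mathbb C$. By Lemma 5.1 (ii), $A$ differs from its σ-compact subset $\pi(H')$ by a null set, so it is measurable.

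"$\Rightarrow$" in (b): Let $A$ be $\boldsymbol\Delta^1_2$. Choose coanalytic sets $H_0\subset[0,1]\times[0,\frac13]$ and $H_1\subset[0,1]\times[\frac23,1]$ which project onto $A$ and its complement. Apply Lemma 5.1 to $H:=H_0\cup H_1$, and set $C:=D$. Then $\gamma_{C(\omega)}(0)=1$ for every $\omega$, so (9) gives $0\in\operatorname{cl}_w^{\rm seq}\mathbb C$. Take $H'$ from Lemma 5.1 (ii). The projections of its intersections with the two closed strips are σ-compact subsets of $A$ and of its complement, and their union has full measure. Hence, $A$ is measurable. □

Gödel's axiom of constructibility yields a nonmeasurable $\boldsymbol\Delta^1_2$ set, see [Jech, 2003, Chapter 25]. Martin's axiom together with $2^{\aleph_0}>\aleph_1$ implies that all $\boldsymbol\Sigma^1_2$ sets are measurable, see Martin and Solovay [1970]. Thus, if ZFC is consistent, it neither proves nor refutes that (9) holds for all nonempty, closed, decomposable subsets of $L^2([0,1];\mathcal C([0,1]))$. Theorem 3.9 requires no additional axiom.
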